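# Learning Shared Ising Subgraphs After Perfect Pruning: An Exact Threshold for Large Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two graphical models often have a small substructure in common, and a natural way to learn it is to stop sampling all other vertices. This paper determines when such pruning can work for pairs of zero-field ferromagnetic Ising models on $p$ vertices. The models have a known common coupling $\lambda$ and degrees at most $d$, where $d$ exceeds an absolute constant. The learner is given the at most $q$ vertices of the shared subgraph and samples only these. We identify an explicit threshold $\lambda_d\sim 1/(2d)$. Below it, the sample complexity is logarithmic in $q$, and for $p\ge q+2d$ we determine it up to absolute constants. For fixed $d$ and $\lambda\ge\lambda_d$, every learner needs $e^{\Omega(p)}$ samples, even when $q=4$. This exponential order is tight when $\coth\lambda$ is algebraic but not an algebraic integer. On another dense set of couplings above the threshold, no number of samples suffices once $p$ is large.

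## 1 Introduction

When data come from two related networks, the interactions present in both may be the only ones of interest. Varici et al. (2021) formalized this objective for pairs of Ising models. Their algorithm prunes the vertex set toward the set $V_{\rm s}$ spanned by the shared edges and concentrates its samples there. The appeal is that the cost of learning after pruning can depend on $|V_{\rm s}|$ instead of on the size of the graphs.

Their guarantee assumes that $V_{\rm s}$ is isolated in both graphs. Their necessary conditions under perfect pruning (their Appendix C) assume that the marginal on $V_{\rm s}$ is an Ising model on the shared edges. They observe that the general marginal also contains correlations carried by paths outside $V_{\rm s}$, and they leave that case unanalyzed.

We determine how far learning after perfect pruning extends without these assumptions. All models below are zero-field ferromagnets with one known coupling $\lambda$.

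- **An exact threshold.** For every sufficiently large degree bound $d$, there is an explicit $\lambda_d$ at which the sample complexity jumps from logarithmic in $q$ to at least exponential in $p$. It is asymptotically half the uniqueness threshold $\operatorname{atanh}(1/(d-1))$, so the jump occurs well inside the correlation decay regime.
- **Dependence on arithmetic.** For such $d$ and $\lambda\ge\lambda_d$, the sample complexity is $e^{\Theta(p)}$ on one dense set of couplings and eventually infinite on another.
- **Few paths.** If any two vertices are joined by a bounded number of paths, then $O(\log q)$ samples suffice at all but countably many couplings. The constant depends on the path bound and on $\lambda$.

### 1.1 Related Work

With all vertices observed, $O_{d,\lambda}(\log p)$ samples recover a graph of maximum degree $d$ at every coupling (Santhanam and Wainwright, 2012; Klivans and Meka, 2017). The lower bounds for active sampling (Scarlett and Cevher, 2017) and change detection (Gangrade et al., 2020) also allow every vertex to be observed.

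The closest earlier result is that of Bento and Montanari (2011). They show that thresholding pair correlations succeeds when $\tanh\lambda<1/(2d)$ and can fail when $d\lambda$ exceeds a numerical constant. They also point out that indirect paths can imitate an edge. Their guarantee survives pruning, so the leading constant on the achievable side of our threshold is theirs. We add the exact threshold, the optimal rate below it, and an exponential converse for all decoders.

With latent variables, Anandkumar and Valluvan (2013) learn locally tree-like models under correlation decay. Bresler et al. (2019) learn the Markov random field induced on the observed spins of a ferromagnet. That field includes interactions created by hidden paths, which we must distinguish from true edges.

Two of our techniques have precedents. Testing an edge against small conditioning sets appears in Anandkumar et al. (2012). Implementing a prescribed weight to exponential precision by iterating contracting gadgets comes from approximate counting (Bezáková et al., 2020; Galanis et al., 2022). Here the implementation must respect the degree bound all the way down to $\lambda_d$.

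## 2 Problem Formulation

The Ising model on a simple graph $\mathcal G=(V,E)$ with $|V|=p$ is

$$\mathbb P(\mathbf X=x)\propto\exp\Big(\lambda\sum_{uv\in E}x^ux^v\Big),\qquad x\in\{-1,1\}^V,$$

where $\lambda>0$. Write $t=\tanh\lambda$. For graphs $\mathcal G_1,\mathcal G_2$ on $V$, let $E_{\rm s}=E_1\cap E_2$, and let $V_{\rm s}$ be the set of endpoints of $E_{\rm s}$. For $4\le q\le p$, the class $\mathcal I(p,q,d)$ consists of the pairs with degrees at most $d$ and $|V_{\rm s}|\le q$.

**Definition 1 (Perfect pruning).** A decoder is given $p,q,d,\lambda$, the set $V_{\rm s}$, and $n$ samples from each model restricted to $V_{\rm s}$. All samples are independent. The sample complexity $n^*$ is the least $n$ for which some decoder outputs $E_{\rm s}$ with probability at least $2/3$ on every pair in $\mathcal I(p,q,d)$. If there is no such $n$, then $n^*=\infty$.

**Definition 2 (Gadgets).** A gadget $H$ is a finite simple graph with two nonadjacent terminals $u,v$. Its correlation is $\rho(H)=\mathbb E_H[X^uX^v]$, and its strength is $J(H)=\operatorname{atanh}\rho(H)$. It is *admissible* if all degrees are at most $d$ and the terminal degrees are at most $d-1$.

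Summing out the interior of a gadget leaves a coupling $J(H)$ between its terminals. Let $K^-_{d+1}$ be the complete graph on $d+1$ vertices with the edge $uv$ removed. Its strength is

$$J_d(\lambda)=\frac12\log\frac{\sum_{i=0}^{d-1}\binom{d-1}{i}e^{\lambda s_i^2/2}\cosh(2\lambda s_i)}{\sum_{i=0}^{d-1}\binom{d-1}{i}e^{\lambda s_i^2/2}},\qquad s_i=d-1-2i. \tag{1}$$

**Lemma 1.** *For $d\ge3$, the ratio $J_d(\lambda)/\lambda$ increases strictly from $0$ to $d-1$. The unique positive solution $\lambda_d$ of $J_d(\lambda)=\lambda$ satisfies $d\lambda_d\to1/2$ as $d\to\infty$.*

## 3 Main Results

For distinct $u,v\in V_{\rm s}$ and $T\subseteq V_{\rm s}\setminus\{u,v\}$, define

$$\theta_i(u,v\mid T)=\frac14\log\frac{\pi_{++}\pi_{--}}{\pi_{+-}\pi_{-+}},\qquad \pi_{ab}=\mathbb P(X_i^u=a,\ X_i^v=b,\ X_i^w=1\ \ \forall w\in T). \tag{2}$$

Let $\hat\theta_i$ be its empirical version, and let $\gamma=\lambda-J_d(\lambda)$.

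**Algorithm 1.** Output every pair $uv$ in $V_{\rm s}$ such that $\hat\theta_i(u,v\mid T)\ge\lambda-\gamma/2$ for both $i\in\{1,2\}$ and all $T$ with $|T|\le2$.

Throughout, $d_0$ is a sufficiently large absolute constant.

**Theorem 1 (Below the threshold).** *Let $d\ge d_0$ and $\lambda<\lambda_d$. For every $p$, Algorithm 1 recovers $E_{\rm s}$ with probability at least $1-\delta$ from $O(\gamma^{-2}\log(q/\delta))$ samples. If $p\ge q+2d$, then*

$$n^*=\Theta\left(\frac{\log q}{(\lambda-J_d(\lambda))^2}\right).$$

*The implied constants are absolute.*

**Theorem 2 (At and above the threshold).** *Let $d\ge d_0$ and $\lambda\ge\lambda_d$. There are $c_1,c_2>0$, depending only on $d$ and $\lambda$, such that*

$$n^*\ge e^{c_1p}\qquad\text{for all }p\ge c_2\text{ and }4\le q\le p .$$

*More generally, suppose that in each of its $n$ rounds the decoder may also observe adaptively chosen vertices outside $V_{\rm s}$, with at most $k$ distinct such vertices overall. If $p\ge c_2(k+1)$, it needs $n\ge e^{c_1p/(k+1)}$.*

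Thus, above the threshold, a decoder that uses polynomially many samples must observe $\Omega(p/\log p)$ vertices, even if it is told the four vertices of the shared subgraph. The next theorem addresses tightness. Recall that an algebraic integer is a root of a monic integer polynomial.

**Theorem 3 (Arithmetic of the coupling).**

1. *Let $d\ge3$. If $\coth\lambda$ is not an algebraic integer, then $n^*<\infty$ for all $p,q$. If it is moreover algebraic, then $n^*\le e^{O_{d,\lambda}(p)}$.*
2. *Let $d\ge d_0$. The couplings for which $n^*=\infty$ for all large $p$ include $\lambda_d$ and are dense in $[\lambda_d,\infty)$.*
3. *Let $d\ge d_0$ and let $g:\mathbb N\to\mathbb N$ be arbitrary. For a dense set of couplings in $[\lambda_d,\infty)$, $n^*$ is always finite but exceeds $g(p)$ for infinitely many $p$.*

For example, in the regime of Theorem 2, $n^*=e^{\Theta(p)}$ whenever $\coth\lambda$ is a nonintegral rational number. Part 3 shows that no upper bound in terms of $p$ covers all identifiable couplings.

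**Theorem 4 (Few paths).** *Suppose that in each graph any two vertices are joined by at most $L$ simple paths, and that $\coth\lambda$ is not an algebraic integer. Then $O_{L,\lambda}(\log q)$ samples suffice under perfect pruning, for all $p$ and $d$.*

The pruning analysis of Varici et al. (2021) uses this path restriction together with $t\le1/(L+1)$ and isolation of $V_{\rm s}$. For learning after pruning, Theorem 4 dispenses with both extra conditions outside a countable set of couplings, at the price of a nonexplicit constant.

## 4 Conclusion

For large degree bounds, learning after perfect pruning has a cost bounded independently of $p$ exactly when $K_{d+1}^-$ is weaker than a single edge. We have not computed $d_0$, and we do not know whether the same threshold holds for all $d\ge3$. The growth of $n^*$ at a Lebesgue-typical coupling above the threshold also remains open.

## A Preliminaries

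We list the facts used in the proofs. Consider a finite zero-field ferromagnet with coupling matrix $A$, and let $C_{xy}=\mathbb E[X^xX^y]$. Let $C^S$ be the correlation matrix of the model on the subgraph induced by $S$.

- **Simon–Lieb inequality** (Simon, 1980; Lieb, 1980; see Duminil-Copin and Tassion, 2016, for this form). For $x\in S$,
$$C_{xy}\le \mathbb 1_{\{y\in S\}}C^S_{xy}+\sum_{w\in S,\ z\notin S}C^S_{xw}A_{wz}C_{zy}. \tag{3}$$
The usual statement has $y\notin S$. For $y\in S$, apply it to a new pendant vertex joined to $y$ with coupling $\epsilon$, divide by $\epsilon$, and let $\epsilon\to0$. Taking $S=\{x\}$ gives $C_{xy}\le\sum_zA_{xz}C_{zy}$ for $x\ne y$.

- **Four-point bounds** (Lebowitz, 1974; Aizenman, 1982). For any vertices $u,v,x,y$,
$$-2\sum_zC_{uz}C_{vz}C_{xz}C_{yz}\le \operatorname{Cov}(X^uX^v,X^xX^y)-C_{ux}C_{yv}-C_{uy}C_{xv}\le0. \tag{4}$$
The covariance is the derivative of $C_{uv}$ with respect to the coupling on $xy$.

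- **External fields.** Add arbitrary real external fields. Any two spins remain nonnegatively correlated, by the FKG inequality. Theorem 1.1 of Ding et al. (2023) gives
$$\mathbb E[X^u\mid X^v=1]-\mathbb E[X^u\mid X^v=-1]\le2C_{uv}, \tag{5}$$
where the right side is computed at zero field.

- **Composing gadgets.** Strengths add when gadgets are placed in parallel. A path with $\ell$ edges has strength $j_\ell=\operatorname{atanh}(t^\ell)$, and $j_1=\lambda$. To *wrap* a gadget, attach a pendant edge to each terminal and make the new endpoints the terminals. This changes strength $x$ to
$$f(x)=\operatorname{atanh}(t^2\tanh x).$$
On $[0,\infty)$, the map $f$ is increasing, concave and $t^2$-Lipschitz. It satisfies $f(0)=0$ and $f(j_\ell)=j_{\ell+2}$.

## B Sample Complexity Analysis

The analysis of Algorithm 1 has three steps. We first approximate correlations by sums over walks. We then show that no admissible gadget, of any size, is stronger than $K^-_{d+1}$. Finally, we use this to separate edges from non-edges.

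In this appendix, $d\ge 3$ and

$$c=d\lambda\le0.6,\qquad \kappa=\frac{\lambda}{1-c}\le2.5\lambda .$$

All implied constants are absolute.

### B.1 Linearizing the correlations

**Lemma 2.** *Let $A$ have entries in $[0,\lambda]$ and be supported on a graph with degrees at most $d$. Let $R=(I-A)^{-1}=\sum_{m\ge0}A^m$. Then $1\le R_{xx}\le1+\kappa$, and for $x\ne y$,*

$$0\le C_{xy},R_{xy}\le\kappa,\qquad C_{xy}=R_{xy}+O(\lambda^{3/2}).$$

*Proof.* The bounds on $R$ follow from $(A^m)_{xy}\le\lambda c^{m-1}$ for $m\ge1$. By (3), the largest off-diagonal entry $M$ of $C$ satisfies $M\le\lambda+cM$, so $M\le\kappa$.

Let $h_x=\sum_zA_{xz}X^z$. Then $\mathbb Eh_x^2\le c\lambda+c^2\kappa=O(\lambda)$. The upper bound in (4) gives $\mathbb Eh_x^4\le3(\mathbb Eh_x^2)^2$, and hence $\mathbb E|h_x|^3=O(\lambda^{3/2})$.

Write $(I-A)C=I+\Gamma$. The conditional mean of $X^x$ given the other spins is $\tanh h_x$. Therefore, for $x\ne y$,

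$$|\Gamma_{xy}|=\big|\mathbb E[X^y(\tanh h_x-h_x)]\big|\le\tfrac13\mathbb E|h_x|^3=O(\lambda^{3/2}).$$

Also $|\Gamma_{yy}|\le c\kappa$. The row sums of $R$ are at most $2.5$, so for $x\neq y$,

$$C_{xy}-R_{xy}=\sum_{z\ne y}R_{xz}\Gamma_{zy}+R_{xy}\Gamma_{yy}=O(\lambda^{3/2}).\qquad\square$$

In $K^-_{d+1}$, inequality (3) gives $C_{uv}\le c\kappa$. Counting the walks whose intermediate vertices avoid $u$ and $v$ gives

$$R_{uv}\ge\frac{(d-1)\lambda^2}{1-(d-2)\lambda}=c\kappa-O(\lambda^2).$$

Consequently,

$$\frac{J_d(\lambda)}{\lambda}=\frac{d\lambda}{1-d\lambda}+O(\lambda^{1/2})\qquad\text{whenever }d\lambda\le0.6. \tag{6}$$

*Proof of Lemma 1.* Here $\lambda>0$ is unrestricted. Let $\Psi(\beta,h)=\log\mathbb E_\beta\cosh(hS)$, where $S$ is the total spin of $K_{d-1}$ at coupling $\beta$. Then $J_d(\lambda)/\lambda=\Psi(\lambda,2\lambda)/(2\lambda)$.

The function $\Psi$ is nondecreasing in $\beta$, because $S^2$ and $\cosh(hS)$ both increase with $|S|$ and so have nonnegative covariance. It is strictly convex in $h$ and vanishes at $h=0$, so $\Psi/h$ increases strictly in $h>0$. This proves monotonicity. The limits $0$ and $d-1$ follow from (1), and $d\lambda_d\to1/2$ follows from (6). $\square$

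### B.2 Finding the strongest gadget

**Lemma 3.** *There is an absolute constant $\lambda_*>0$ such that, if $\lambda\le\lambda_*$ and $d\lambda\le0.6$, every admissible gadget $H$ satisfies $J(H)\le J_d(\lambda)$.*

*Proof.* Pendant vertices do not affect $\rho(H)$, so we may assume that $u$ has exactly $d-1$ neighbors. Call this set $W$, and let $Q=W\cup\{u,v\}$. Place $K^-_{d+1}$ on $Q$, and let $F$ be the set of its edges missing from $H$. For $x\in W$, define

$$\alpha_x=\mathbb 1_{\{xv\in F\}},\qquad b_x=|\{y\in W:xy\in F\}|,\qquad w_x=\alpha_x+\lambda b_x.$$

Put $a=\sum_x\alpha_x$ and $\Delta=\sum_xw_x$.

For $s\in[0,1]$, let $A^{(s)}$ have coupling $\lambda$ on the edges of the induced graph $H[Q]$ and coupling $s\lambda$ on $F$. Let $C^{(s)}$ and $R^{(s)}$ be the corresponding matrices from Lemma 2, and set $r_x=R^{(0)}_{ux}/\lambda\le 2.5$. We compare the gain from completing $H[Q]$ to $K^-_{d+1}$ with the gain from extending it to $H$.

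**Adding the missing edges.** For every $xy\in F$ and every $s$,

$$\operatorname{Cov}_s(X^uX^v,X^xX^y)=R^{(s)}_{ux}R^{(s)}_{yv}+R^{(s)}_{uy}R^{(s)}_{xv}+\begin{cases}O(\lambda^{5/2}),&x,y\in W,\\ O(\lambda^{3/2}),&y=v.\end{cases} \tag{7}$$

In the first case, use Lemma 2 and (4), where the sum over $z$ is at most $4\kappa^3+d\kappa^4=O(\lambda^3)$. In the second case, the covariance equals $C^{(s)}_{ux}-C^{(s)}_{uv}C^{(s)}_{xv}$, and Lemma 2 applies directly.

Multiply (7) by $\lambda$ and sum over $F$. The left side becomes $\frac{d}{ds}C^{(s)}_{uv}$, and the main term on the right becomes $\frac{d}{ds}R^{(s)}_{uv}$. Integrating gives

$$\rho(K^-_{d+1})-C^{(0)}_{uv}=R^{(1)}_{uv}-R^{(0)}_{uv}+O(\lambda^{5/2}\Delta).$$

Now $R^{(1)}-R^{(0)}=R^{(0)}(A^{(1)}-A^{(0)})R^{(1)}$, and all three factors are entrywise nonnegative. We have $R^{(1)}_{vv}\ge1$. For $y\in W$, the walks that stay in $W$ until their last step give

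$$R^{(1)}_{yv}\ge\frac{\lambda}{1-(d-2)\lambda}=\kappa-O(\lambda^2).$$

Therefore

$$\rho(K^-_{d+1})-C^{(0)}_{uv}\ge\lambda^2\sum_{x\in W}r_x(\alpha_x+\kappa b_x)-O(\lambda^{5/2}\Delta). \tag{8}$$

**Adding the outside vertices.** Let $C$ be the correlation matrix of $H$. By (3),

$$\rho(H)-C^{(0)}_{uv}\le\lambda\sum_{x\in Q}C^{(0)}_{ux}\sum_{z\notin Q,\ z\sim x}C_{zv}.$$

The vertex $u$ has no neighbors outside $Q$. By admissibility, $v$ has at most $a$ such neighbors, and each $x\in W$ has at most $\alpha_x+b_x$. The term $x=v$ is at most $\lambda a\kappa^2=O(\lambda^3\Delta)$.

For $x\in W$, use the bound $C_{zv}\le\lambda\mathbb 1_{\{z\sim v\}}+c\kappa$, which follows from (3) and Lemma 2. There are at most $ad$ pairs $(x,z)$ with $x\sim z\sim v$ and $z\notin Q$. The indicator terms therefore contribute at most $\lambda^2\kappa ad=\lambda^2ac/(1-c)$. In the remaining terms, substitute $C^{(0)}_{ux}=\lambda r_x+O(\lambda^{3/2})$. This yields

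$$\rho(H)-C^{(0)}_{uv}\le\lambda^2\sum_{x\in W}\Big(\frac{c}{1-c}\alpha_x+c\kappa r_xb_x\Big)+O(\lambda^{5/2}\Delta). \tag{9}$$

**Comparing the gains.** Since $(1-c)\kappa=\lambda$, subtracting (9) from (8) gives

$$\rho(K^-_{d+1})-\rho(H)\ge\lambda^2\sum_{x\in W}\Big(r_xw_x-\frac{c}{1-c}\alpha_x\Big)-O(\lambda^{5/2}\Delta). \tag{10}$$

Walks of length one and two give $r_x\ge1+\lambda(d-2-b_x)\ge1$. If $\alpha_x=0$, the summand in (10) is at least $w_x$. If $\alpha_x=1$ and $\lambda\le0.01$, it is at least

$$r_x+\lambda b_x-\frac c{1-c}\ \ge\ 1-\frac{c^2}{1-c}-2\lambda\ \ge\ 0.08\ \ge\ \frac{w_x}{20},$$

because $w_x\le1.6$. The right side of (10) is thus at least $\lambda^2\Delta\,(1/20-O(\lambda^{1/2}))$, which is nonnegative for small $\lambda$. $\square$

### B.3 Learning the shared edges

We now prove the upper bound in Theorem 1. By Lemma 1, we can choose $d_0$ so that $\lambda_d\le\lambda_*$ and $d\lambda_d\le0.6$ for $d\ge d_0$. For $\lambda<\lambda_d$, we have $\gamma>0$.

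If $uv\in E_i$, then $\theta_i(u,v\mid T)$ equals $\lambda$ plus the same quantity computed in $\mathcal G_i-uv$. By the FKG inequality, it is at least $\lambda$ for every $T$.

Suppose instead that $uv\notin E_i$. Since $u,v\in V_{\rm s}$, there are shared edges $uu'$ and $vv'$, and necessarily $u',v'\notin\{u,v\}$. Take $T=\{u',v'\}$. Then $H=\mathcal G_i-T$ is an admissible gadget, and conditioning on $T$ gives an Ising model on $H$ with external fields.

The marginal of this model on $u,v$ is proportional to $\exp(\theta x^ux^v+g_1x^u+g_2x^v)$ for some $g_1,g_2$, where $\theta=\theta_i(u,v\mid T)$. Subtract $g_1$ from the field at $u$. The left side of (5) then equals $2\tanh\theta$. Hence, by Lemma 3,

$$\theta\le J(H)\le J_d(\lambda)=\lambda-\gamma.$$

Algorithm 1 is therefore correct whenever all its estimates have error less than $\gamma/2$. Each of the $O(q^4)$ probabilities in (2) is at least $(1+e^{2d\lambda})^{-4}\ge(1+e^{1.2})^{-4}$. It suffices to estimate them within a small absolute multiple of $\gamma$. By Hoeffding's inequality and a union bound, $O(\gamma^{-2}\log(q/\delta))$ samples do so with probability at least $1-\delta$. $\square$

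## C Necessary Conditions for Recovering $E_{\rm s}$

In each construction below, the two graphs use disjoint interior vertices for their copies of a gadget. Every gadget edge has an interior endpoint, so no gadget edge is shared. Unused vertices are isolated.

### C.1 Approaching the threshold

We prove the lower bound in Theorem 1. Let $M=\lfloor q/4\rfloor$. Under hypothesis $0$, both graphs consist of the same $M$ disjoint paths $u_i'u_iv_iv_i'$. Under hypothesis $i\ge1$, replace $u_iv_i$ by a copy of $K^-_{d+1}$ in each graph. These pairs lie in $\mathcal I(p,q,d)$. They have the same $V_{\rm s}$ and different $E_{\rm s}$.

On $V_{\rm s}$, hypothesis $i$ changes only the coupling of $u_iv_i$, from $\lambda$ to $J_d(\lambda)$. Edge products in a forest are independent. The likelihood ratios $L_1,\dots,L_M$ relative to hypothesis $0$ are therefore independent under that hypothesis, and

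$$\mathbb E_0L_i^2=\left(1+\frac{(t-\tanh J_d(\lambda))^2}{1-t^2}\right)^{2n}\le e^{4n\gamma^2}.$$

The uniform mixture of the alternatives thus has $\chi^2$-divergence at most $(e^{4n\gamma^2}-1)/M$ from hypothesis $0$. A successful decoder forces total variation distance at least $1/3$, and hence $\chi^2\ge4/9$. It follows that

$$n\ge\frac{\log(1+4M/9)}{4\gamma^2}=\Omega(\gamma^{-2}\log q).$$

Together with Appendix B, this proves Theorem 1. $\square$

### C.2 Imitating an edge

Just above $\lambda_d$, a gadget that imitates an edge may have no terminal degree left for fine adjustment. We therefore let it overshoot slightly, and we place the correction beside the true edge.

**Lemma 4.** *Let $d\ge d_0$ and $\lambda\ge\lambda_d$. There are an admissible gadget $B$ and gadgets $D_m^-,D_m^+$ for $m\ge1$ such that*

$$J(D_m^-)\le J(B)-\lambda\le J(D_m^+),\qquad J(D_m^+)-J(D_m^-)\le j_3t^{2m}. \tag{11}$$

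*Each $D_m^\pm$ has $O_{d,\lambda}(m)$ vertices, degrees at most $d$, and terminal degrees at most $d-2$.*

*Proof.* In each of two cases, we construct the following objects.

- An admissible $B$ with $J(B)-\lambda=i_0j_3+x_0$, where $i_0\ge0$ is an integer and $x_0\in[0,j_3]$.
- Finitely many operations on gadgets. Each acts on strengths by an increasing $t^2$-Lipschitz map $\phi$, and the images $\phi([0,j_3])$ together cover $[0,j_3]$.

We decrease the absolute constant $\lambda_*$ as needed, and we choose $d_0$ afterward.

**Case 1: $\lambda\le\lambda_*$.** Let $d'=\min\{d,\lfloor0.6/\lambda\rfloor\}$. Then $J_{d'}(\lambda)\ge\lambda$, by Lemma 1 if $d'=d$ and by (6) otherwise. Equation (6) also forces $d\ge d'\ge0.4/\lambda$.

Delete the edges between interior vertices of $K^-_{d'+1}$ one at a time. The final strength is $(d'-1)j_2<\lambda$, since $j_2=\frac12\log\cosh2\lambda\le\lambda^2$. By (4) and Lemma 2, each deletion lowers $\rho$ by at most $2\lambda(2.5\lambda)^2=12.5\lambda^3$. Since $\rho\le2.5\lambda$ throughout, it lowers $J$ by at most $13j_3$ for small $\lambda$. Let $B$ be the last gadget with strength at least $\lambda$. We can then take $i_0\le12$.

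Let $N=\lfloor1/(3\lambda)\rfloor$. For $\ell\in\{2,3\}$, an *$\ell$-digit* is the wrap of $i$ parallel paths of length $\ell$, where $0\le i\le N$. Its strength is $f(ij_\ell)$. By concavity, consecutive strengths differ by at most $f(j_\ell)=j_{\ell+2}$. As $\lambda\to0$, the largest is

$$f(Nj_\ell)=(1/3+o(1))\lambda^{\ell+1}\ge j_{\ell+1}/4.$$

Hence every number in $[0,j_{\ell+1}]$ is the total strength of four $\ell$-digits plus a remainder in $[0,j_{\ell+2}]$.

Apply this first with $\ell=2$ and then with $\ell=3$. Every $x\in[0,j_3]$ is the total strength of eight digits plus a remainder in $[0,j_5]=f([0,j_3])$. Our operations therefore wrap the input and place eight digits in parallel with it.

Each operation produces terminal degree $9$. The previous terminals then have degree at most $10$, and the interior vertices of digits have degree at most $N+1\le d$.

**Case 2: $\lambda>\lambda_*$.** The ratio $\lambda/j_3$ is continuous and tends to $1$ as $\lambda\to\infty$, so it is bounded on $[\lambda_*,\infty)$. Choose $d_0$ so that $N=\lceil\lambda/j_3\rceil\le d_0-1$ on this range. Let $B$ consist of $N$ parallel paths of length three, and let $i_0=0$.

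Since $[0,j_3]=f([0,\lambda])$, every $x\in[0,j_3]$ equals $f(ij_3+x')$ for some integer $0\le i<N$ and some $x'\in[0,j_3]$. Our operations add $i$ parallel paths of length three and then wrap. Each produces terminal degree $1$, and the previous terminals have degree at most $N+1\le d$.

**Iteration.** In both cases, the covering property gives maps $\phi_1,\phi_2,\dots$ and points $x_m\in[0,j_3]$ with $x_{m-1}=\phi_m(x_m)$. For $D_m^-$, start from two isolated terminals. For $D_m^+$, start from a path of length three. Apply the operations $m,m-1,\dots,1$ in that order, and then add $i_0$ parallel paths of length three. This gives

$$J(D_m^-)=i_0j_3+\phi_1\circ\cdots\circ\phi_m(0),\qquad J(D_m^+)=i_0j_3+\phi_1\circ\cdots\circ\phi_m(j_3). \tag{12}$$

Monotonicity and contraction give (11). Each operation adds $O_{d,\lambda}(1)$ vertices. The final terminal degrees are at most $21\le d-2$. $\square$

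### C.3 Hiding the imitation

We now prove Theorem 2. Fix four vertices $u',u,v,v'$, and put the edges $u'u$ and $vv'$ in both graphs. Consider two hypotheses.

- Under $\mathsf H_0$, each graph contains a copy of $B$ between $u$ and $v$.
- Under $\mathsf H_1$, each graph contains the edge $uv$ and a copy of $D_m^-$ between $u$ and $v$.

All degrees are at most $d$. Under both hypotheses $V_{\rm s}=\{u',u,v,v'\}$, but $uv$ is shared only under $\mathsf H_1$.

The marginal on $V_{\rm s}$ is an Ising path whose middle coupling is $J(B)$ or $\lambda+J(D_m^-)$. The two laws differ only in the mean of $X^uX^v$, and by (11) the means differ by at most $j_3t^{2m}$. The total variation distance between all $2n$ observations is therefore at most $nj_3t^{2m}$.

To allow $k$ additional vertices, place the $\nu=O_{d,\lambda}(m)$ interior vertices uniformly at random in $V\setminus V_{\rm s}$. Compare this with an idealized experiment in which every vertex outside $V_{\rm s}$ returns independent fair signs. The two experiments can be coupled to agree until the decoder first selects an interior vertex. In the idealized experiment its selections are independent of the placement, so this happens with probability at most $k\nu/(p-4)$.

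Take $m=\lfloor c_3p/(k+1)\rfloor$, with $c_3=c_3(d,\lambda)>0$ small. When $p/(k+1)$ is large, we have $m\ge1$, the gadgets fit in $V$, and the last probability is at most $1/12$ under each hypothesis. A successful decoder then requires

$$\frac13\le\frac16+nj_3t^{2m}.$$

Thus $n\ge t^{-2m}/(6j_3)\ge e^{c_1p/(k+1)}$ whenever $p\ge c_2(k+1)$, for suitable $c_1,c_2$. The case $k=0$ is the bound on $n^*$. $\square$

## D Identifiability After Pruning

Call $\mathbb E_{\mathcal G}[X^uX^v]$, for distinct vertices of a finite simple graph, an *edge value* if $u\sim v$ and a *non-edge value* otherwise. Suppose that, within a class of graphs, the two sets of values are at distance $\epsilon>0$. Estimating all pair correlations on $V_{\rm s}$ within $\epsilon/3$ then recovers $E_{\rm s}$ from $O(\epsilon^{-2}\log q)$ samples. Our upper bounds establish such a separation.

### D.1 Separating edges from non-edges

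**Lemma 5.** *If an edge value equals a non-edge value, then $\coth\lambda$ is an algebraic integer.*

*Proof.* Expanding $e^{\lambda x^ax^b}=\cosh\lambda\,(1+tx^ax^b)$ gives $\mathbb E[X^uX^v]=P(t)/Z(t)$. Here $Z$ counts, by size, the edge sets with no odd-degree vertices, and $P$ counts those whose odd-degree vertices are exactly $u,v$. Thus $Z(0)=1$, $P(0)=0$, and the linear coefficient of $P$ is $\mathbb 1_{\{u\sim v\}}$.

For an edge value $P_1/Z_1$ and a non-edge value $P_0/Z_0$, it follows that

$$\frac{P_1(t)}{Z_1(t)}-\frac{P_0(t)}{Z_0(t)}=\frac{t\,\Pi(t)}{Z_0(t)Z_1(t)}, \tag{13}$$

where $\Pi$ is an integer polynomial with $\Pi(0)=1$. If $\Pi(t)=0$, then $1/t$ is a root of the monic integer polynomial $z^{\deg\Pi}\,\Pi(1/z)$. $\square$

*Proof of Theorem 3, part 1.* There are finitely many graphs on $p$ vertices, so Lemma 5 gives $n^*<\infty$.

For these graphs, the quantities in (13) satisfy $\deg\Pi\le dp$ and $Z_0(t)Z_1(t)\le2^{dp}$. The absolute values of the coefficients of $\Pi$ sum to at most $2^{dp+1}$.

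Suppose $t$ is algebraic, and choose a positive integer $b$ such that $bt$ is an algebraic integer. Then $b^{dp}\Pi(t)$ is a nonzero algebraic integer in $\mathbb Q(t)$. Each of its conjugates has modulus at most $e^{O_{d,\lambda}(p)}$, and their product has modulus at least $1$. Hence $|\Pi(t)|\ge e^{-O_{d,\lambda}(p)}$. By (13), the separation is at least $e^{-O_{d,\lambda}(p)}$. $\square$

### D.2 Imitating an edge exactly

*Proof of Theorem 3, part 2.* At $\lambda_d$, the hypotheses of Appendix C.1 with $M=1$ have identical marginals. Thus $n^*=\infty$ for large $p$.

Now fix $\lambda\ge\lambda_d$ and take the gadgets of Lemma 4. Keep these graphs fixed, vary the coupling to $\mu$, and define

$$F_m^\pm(\mu)=\mu+J_\mu(D_m^\pm)-J_\mu(B).$$

By (11), $F_m^-(\lambda)\le0\le F_m^+(\lambda)$. We claim that both sequences converge to the same real-analytic function $F$ on $(0,\infty)$.

Fix $\Lambda>0$. Formula (12) remains valid at coupling $\mu$, with finitely many real-analytic maps $\phi(x,\mu)$. For $\mu\in[0,\Lambda]$, these maps send $[0,9\Lambda]$ into itself and satisfy $|\partial_x\phi|\le\tanh^2\Lambda$. They extend holomorphically to a neighborhood of $[0,9\Lambda]\times[0,\Lambda]$ on which $|\partial_x\phi|\le s<1$ and $|\partial_\mu\phi|\le M$, for some $s$ and $M$.

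Let $\Omega$ be the complex $\epsilon$-neighborhood of $[0,9\Lambda]$, and let $\Omega'$ be the complex $\epsilon'$-neighborhood of $[0,\Lambda]$. Choose $\epsilon$ small, and then $\epsilon'$ small with $M\epsilon'<(1-s)\epsilon$. For $\mu\in\Omega'$, each map is then an $s$-contraction of the convex set $\Omega$ into itself. The compositions in (12) therefore converge uniformly on $\Omega'$, to a limit that does not depend on the starting point in $\Omega$. This proves the claim.

The terminals of $B$ are nonadjacent, so $F(\mu)\ge\mu-J_\mu(B)=\mu-O(\mu^2)>0$ for small $\mu>0$. Thus $F$ has isolated zeros, and there are $\lambda'>\lambda$ arbitrarily close to $\lambda$ with $F(\lambda')\ne0$.

If $F(\lambda')>0$, then $F_m^-$ has a zero in $[\lambda,\lambda']$ for large $m$. If $F(\lambda')<0$, the same holds for $F_m^+$. At this zero, the hypotheses of Appendix C.3, built with the corresponding gadget $D_m^\pm$, have identical marginals. Hence $n^*=\infty$ as soon as the gadgets fit in $V$. $\square$

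*Proof of Theorem 3, part 3.* Fix $r\in\mathbb N$ and one of the couplings just constructed. Choose $p\ge r$ large enough for its two hypotheses. By continuity, at all nearby couplings, $g(p)$ samples leave those hypotheses at total variation distance below $1/3$.

The couplings with $n^*>g(p)$ for some $p\ge r$ therefore contain a dense open subset of $[\lambda_d,\infty)$. Intersect these subsets over $r$, and remove the countably many couplings with $\coth\lambda$ algebraic. The remaining set is dense by Baire's theorem, and $n^*$ is finite on it by part 1. $\square$

### D.3 Learning graphs with few paths

*Proof of Theorem 4.* Vertices in different components have correlation $0$. For connected $u,v$, let $H$ be the union of all simple paths from $u$ to $v$. The rest of their component is attached to $H$ at cut vertices. By spin-flip symmetry, removing it does not change their correlation.

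If $H$ is not a single edge, adding an auxiliary edge $uv$ makes it 2-connected. Take an ear decomposition starting from a cycle through the auxiliary edge. Any two edges of a 2-connected graph lie on a common cycle, so each ear creates a new path from $u$ to $v$. There are therefore at most $L-1$ ears. Hence $H$ is a subdivision of a two-terminal multigraph with at most $3L$ edges.

If its edges $e$ become paths of lengths $\ell_e$, the correlation is a continuous function of the numbers $t^{\ell_e}\in[0,t]$. Given any sequence of such graphs, pass to a subsequence on which the multigraph is fixed and each $\ell_e$ is either constant or tends to infinity. The correlations converge to that of the finite simple graph obtained by deleting the paths whose lengths diverge. This deletion does not change whether $u$ and $v$ are adjacent.

Every limit of edge values in the class is thus an edge value, and likewise for non-edge values. By Lemma 5, the two closures are disjoint compact sets. Their distance is positive and depends only on $L$ and $\lambda$, which proves the theorem. $\square$
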